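# De-anonymization of Social Networks with Diverging Degrees: the Minimax Number of Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study seedless de-anonymization when two networks are sampled from an inhomogeneous random graph on $n$ users, with fixed edge and node sampling rates $s$ and $t$. Zhang, Fu, Wang and Lu asserted that mean degree of order $(\log n)^{1/l}$ suffices for the correct matching to minimize their collective adjacency disagreement (CAD) at level $l$. This fails for $l\ge2$. Errors are unavoidable at such degrees, and we determine how many.**

**Let all expected degrees lie between $d$ and a constant multiple of $d$, where $d\to\infty$ and $ne^{-s^2td}\to\infty$, and let the unknown edge probabilities be at most $p=o(1)$. The minimax expected number of misidentified users is $(1+o(1))nte^{-s^2td}$ if $d^2p^{-1}\log(1/p)=\omega(\log n)$, and $(1-o(1))nt$ if this quantity is $o(\log n)$. We also obtain the optimal number, with its constant, for a family of scale-free networks of diverging sub-logarithmic mean degree. Finally, for Erdős–Rényi networks of mean degree $d=o(n^{1/l})$, we prove that CAD minimization has the sharp threshold $s^2td=\log n$ at every fixed level. The results are information-theoretic, and our estimator uses exhaustive search.**

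## I. Introduction

Removing names from a social network does not hide its structure. An adversary who holds a second, labeled network on the same population can align the two and read off the identities [1].

Zhang, Fu, Wang and Lu [2] modeled this attack with arbitrary edge probabilities and with both edge and node sampling. They proposed to minimize the disagreement between multi-hop adjacency matrices, the *collective adjacency disagreement* (CAD). Their main theorem states that the correct matching minimizes the level-$l$ CAD with high probability, provided that the mean degree exceeds a constant times $(\log n)^{1/l}$ and all edge probabilities are $o(n^{1/l-1})$.

For $l\ge2$ this statement is false, as we check in Section IV-D. Moreover, at such degrees many users have no edge common to the two networks, and such users are a known obstacle to exact matching [5]. The question behind the theorem is therefore quantitative: how few users can an adversary misidentify?

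Write $d_u$ for the expected degree of user $u$. The expected number of sampled users with no common edge is at most
$$\Sigma=t\sum_u e^{-s^2td_u}.$$
To make only $(1+o(1))\Sigma$ errors, one must identify almost every user with even a single common edge. These users far outnumber those with none. Under node sampling, each of them also competes with many unsampled users that preserve just as many edges. We separate them by looking one hop further.

Our contributions are as follows. Throughout, $s,t$ are fixed, the edge probabilities are at most $p=o(1)$, the expected degrees are at least $d\to\infty$, and the mean degree is $O(d)$.

1. We give an estimator that makes at most $(1+o(1))\Sigma$ errors in expectation, without knowing the individual edge probabilities (Theorem 1). It suffices that all expected degrees are $e^{o(d)}$ and $d^2p^{-1}\log(1/p)=\omega(\log n)$. At $d=(\log n)^{1/l}$ this permits every $p=o(1)$ if $l\le2$, and $p=(\log n)^{2/l-1}$ if $l\ge3$. A second condition admits hubs of polynomial degree.

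2. We prove matching lower bounds (Theorem 2). For comparable degrees with $ne^{-s^2td}\to\infty$, they give the minimax number of errors with its constant, and show that the condition on $p$ has the right order. For a family of scale-free networks with $d=o(\log n)$, the estimator is optimal even among adversaries who know all edge probabilities.

3. We prove a corrected form of the theorem of [2] (Theorem 3). Under its hypotheses and comparable expected degrees, every CAD minimizer makes at most $e^{o(d)}\Sigma$ errors in expectation. In particular, the correct matching is with high probability the unique minimizer once $s^2td\ge(1+\epsilon)\log n$.

## II. Related Works

The edge sampling model is due to Pedarsani and Grossglauser [3], and node sampling was added in [4]. Exact recovery thresholds for Erdős–Rényi networks were established in [5], [6]. Exact recovery has also been studied for subgraphs [7] and for several inhomogeneous networks [8]. When the number of common edges per user is bounded, the recoverable fraction is studied in [9]–[11]. We do not treat that regime.

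The closest results concern diverging degrees and $t=1$. Cullina, Kiyavash, Mittal and Poor [12] introduced $k$-core matchings to identify all but $o(n)$ users, and Gaudio, Rácz and Sridhar [13] used them in block models.

For general edge probabilities, Rácz and Sridhar [14] proved exact recovery when $p\le n^{-1/2-\epsilon}$ and $s^2d\ge(1+\epsilon)\log n$. For $p=n^{-1+o(1)}$, and under a heterogeneity condition, they bounded the number of unmatched users by $3ne^{-s^2d/7}+o(n)$. Vassaux [15, Corollary 4] obtained $o(n)$ errors whenever $d\to\infty$ and $p\le n^{-1/2-\epsilon}$.

Under our degree assumptions, we replace these error bounds by an asymptotically exact value, allow node sampling, and allow much larger $p$. A $k$-core matching with $k\ge2$ cannot attain this value, since it omits every user with one common edge.

Several of our tools are borrowed. The first step of the estimator is a degree-adapted version of the $k$-core matching of [12]. Decomposing node pairs along the orbits of a matching is standard [4], [5]. Reaching an optimal error rate by local refinement is familiar from community detection [16]. Our converses use symmetry in the spirit of [5], [9], and Theorem 3 uses the counting idea of the deletion method [17].

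## III. Network Model and Problem Formulation

### A. Network Model

We use the model $\mathcal G(n,\mathbf p;s,t)$ of [2], with fixed $s,t\in(0,1]$. The underlying network $G$ on $V=\{1,\dots,n\}$ contains each pair $uv$ independently with probability $p_{uv}$. Each user belongs to the sampled set $S$ with probability $t$. The sanitized network $A$ keeps each edge of $G$ with probability $s$. The anonymized network $B$ has node set $S$ and keeps each edge of $G[S]$ with probability $s$. All these choices are independent.

The edges of $I=A\cap B$ are called *common*. The *state* of a pair consists of its presence in $G$ and its two sampling coins. We write $\deg_A(v,X)$ for the number of $A$-neighbors of $v$ in $X$, and put $\deg_Bv=0$ for $v\notin S$.

Let $d_u=\sum_xp_{ux}$, $c_u=s^2td_u$ and $\bar d=\frac1n\sum_ud_u$. Our standing assumption is that, for some sequences $p,d,\Delta$,
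$$p_{uv}\le p\to0,\qquad d\le d_u\le\Delta\le n,\qquad d\to\infty,\qquad \bar d=O(d).\tag{1}$$

### B. Problem Formulation of De-anonymization

The adversary sees $A$ and a uniformly relabeled copy of $B$, and outputs an injection from the nodes of that copy into $V$. In the analysis we identify these nodes with $S$. The correct matching $\pi_0$ is then the identity, and
$$\operatorname{err}(\pi)=|\{v\in S:\pi(v)\ne v\}|.$$

**Definition 1.** ***(Collective adjacency disagreement [2])*** *Let $A^{(i)},B^{(i)}$ be the indicator matrices of pairs at distance exactly $i$, and let $P_\pi$ be the matrix of $\pi$. The CAD at level $l$ is*
$$\Gamma^{(l)}_\pi=\sum_{i=1}^l\|A^{(i)}-P_\pi B^{(i)}P_\pi^T\|_F^2 .$$

Say that a pair $\{v,w\}\subseteq S$ *agrees* under $\pi$ if $\operatorname{dist}_B(v,w)=\operatorname{dist}_A(\pi v,\pi w)\le l$. Expanding the squares shows that minimizing $\Gamma_\pi^{(l)}$ is the same as maximizing the number of agreeing pairs.

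Recall that $\Sigma=t\sum_ue^{-c_u}$. Jensen's and Hölder's inequalities give, for $0\le\epsilon<1$,
$$\Sigma\ge tne^{-\bar d},\qquad t\sum_ve^{-(1-\epsilon)c_v}\le\Sigma\,(tn/\Sigma)^\epsilon\le e^{\epsilon\bar d}\,\Sigma.\tag{2}$$
Call a nonnegative quantity *negligible* if its expectation is at most $e^{-\Omega(d)}\Sigma$. This property survives multiplication by $e^{o(d)}$. By (1) and (2), the following are negligible:
$$ne^{-\omega(d)},\qquad ne^{-7\Delta},\qquad \sum_vd_v\,e^{-(1-o(1))c_v-\Omega(d)}.\tag{3}$$

All asymptotic terms are uniform over users. We use the usual Chernoff bounds, including
$$\mathbb P(Y\ge z)\le(e\mu/z)^z\tag{4}$$
for a sum $Y$ of independent indicators with mean at most $\mu$.

## IV. Conditions for Optimal Matching

We work under either of two conditions.

**(C1)** $\Delta=e^{o(d)}$ and $d^2p^{-1}\log(1/p)=\omega(\log n)$. In this case put $D=\Delta$.

**(C2)** $d\log(1/p)=\omega(\log n)$, and for some $D$ with $d\le D=e^{o(d)}$,
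$$\max_u\frac1{d_u}\sum_{x:\,d_x>D}p_{ux}=o(1/d).\tag{5}$$

Under (C1), relation (5) holds trivially.

### A. Preliminary Divisions of the Nodes

Let $\eta\to0$, and put $m_0=\eta^2d/p$ under (C1) and $m_0=1$ under (C2). We let $\eta$ decay so slowly that
$$\eta^2d\to\infty,\qquad\eta\log(1/p)\to\infty,\qquad\eta\,d\,m_0\log(1/p)=\omega(\log n),\tag{6}$$
and, under (C1), also $\eta d=\omega(\log\Delta)$. Define
$$\operatorname{vol}(v)=d+\deg_Av+\deg_Bv,\qquad k_v=\eta\operatorname{vol}(v),\qquad\tau=\frac{t(2-s)}{2-st},$$
and extend $\operatorname{vol}$ additively to sets. If $t=1$ then $\tau=1$. If $t<1$ then
$$\frac{t(1-s)}{1-st}<\tau<t.\tag{7}$$

The choice of $\tau$ has a simple motivation. An unsampled user typically has a fraction $t$ of its $A$-neighbors in $S$. For a sampled user with almost no common edges, the typical fraction is the left side of (7).

**Definition 2.** ***(Admissible matching)*** *Let $\sigma$ be a partial injection from $S$ to $V$. An edge $vw$ of $B$ inside its domain is preserved if $\sigma(v)\sigma(w)\in A$. We call $\sigma$ admissible if every $v$ in its domain has $\deg_Bv\le8\Delta$ and lies on at least $\eta(d+\deg_Bv+\deg_A\sigma(v))$ preserved edges.*

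Admissibility can be checked from the observations. The next two divisions of the users serve only in the analysis.

Call $v$ *overfull* if $\deg_Gv>8\Delta$. Let $R_0$ consist of the overfull users, together with all $v$ and $\sigma(v)$ such that $\sigma$ is admissible and $\sigma(v)\ne v$.

**Definition 3.** ***(Weak user)*** *A user $v\in S$ is weak if $\deg_Iv<8k_v$. A user $v\notin S$ is weak if $\deg_A(v,S)<\tau\deg_Av+8k_v$. The set of weak users in $S$ is denoted by $F$.*

The following lemmas are proved in Appendices A and B.

**Lemma 1.** *Under (1) and either (C1) or (C2), $\operatorname{vol}(R_0)$ is negligible.*

**Lemma 2.** *For distinct users $v,w$,*

- *(i) $\mathbb P(v\in F)\le e^{-(1-o(1))c_v}$;*
- *(ii) $\mathbb P(v\in F,\ \deg_A(v,S)>\tau\deg_Av)\le e^{-(1-o(1))c_v-\Omega(d)}$;*
- *(iii) $\mathbb P(v\in F,\ w\text{ is weak})\le e^{-(1-o(1))c_v-\Omega(d)}$.*

*The bounds also hold conditionally on the states of any bounded number of pairs.*

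### B. Condition for Attaining the Optimal Number of Errors

---

**Algorithm 1** Anchored De-anonymization

**Input:** The two observed networks, and $d,\Delta,D,\eta,\tau$.

1. Find an admissible $\sigma$ with the largest domain. Call $x$ in its domain an *anchor* if $\deg_Bx+\deg_A\sigma(x)\le4D$.
2. Call a node $u$ of $A$ *eligible* if it is outside the image of $\sigma$ and at most $\tau\deg_Au$ of its $A$-neighbors are in that image.
3. Call $(v,u)$ a *candidate* if $v$ is a node of $B$ outside the domain of $\sigma$, $u$ is eligible, and some anchor $x$ has $vx\in B$ and $u\sigma(x)\in A$.
4. Add to $\sigma$ every candidate that shares neither its first nor its second coordinate with another candidate. Extend the result arbitrarily to an injection $\hat\pi$.

---

**Theorem 1.** *For the network model $\mathcal G(n,\mathbf p;s,t)$, assume (1) and either (C1) or (C2). Then Algorithm 1 satisfies*
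$$\mathbb E\operatorname{err}(\hat\pi)\le(1+o(1))\,t\sum_ue^{-s^2td_u}.$$

*Proof.* Let $\sigma$ be the matching found in line 1, and let $C$ be its set of fixed points. We first show that, up to a negligible set, only weak users are left unresolved. We then show that these rarely compete with each other.

*1) Users with many weak neighbors.* Let $N_u=\deg_G(u,F)$ and $Z=\{u:N_u\ge4k_u\}$. For $u\in Z$ and large $n$ we have $N_u(N_u-1)\ge k_u^2$. Hence
$$\operatorname{vol}(Z)\le\eta^{-2}\sum_u\sum_{v\ne w}\frac{\mathbf 1\{uv,uw\in G,\ v,w\in F\}}{1+\deg_A(u,V\setminus\{v,w\})}.$$
Each denominator is independent of $S$ and of all pairs containing $v$ or $w$, hence of its numerator. A sum $Y$ of independent indicators satisfies
$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb E x^Y\,dx\le\int_0^1e^{-(1-x)\mathbb EY}dx\le\frac1{\mathbb EY}.$$
The reciprocal of the denominator thus has mean $O(1/d_u)$. Lemma 2(iii) gives
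$$\mathbb E\operatorname{vol}(Z)\le O(\eta^{-2})\sum_{v,u,w}\frac{p_{vu}p_{uw}}{d_u}\,e^{-(1-o(1))c_v-\Omega(d)}.$$
Summing over $w$ and then over $u$ produces the factor $d_v$. By (3), $\operatorname{vol}(Z)$ is negligible.

*2) The users left unresolved by line 1.* Start from $I'=I[S\setminus(F\cup R_0)]$, and repeatedly delete a user $v$ with fewer than $k_v$ remaining neighbors. Let $X$ be the set of deleted users.

The identity on the survivors is admissible. It is compatible with $\sigma$, because the survivors avoid $R_0$. The union of the two is again admissible, so by maximality every survivor lies in $C$. Thus
$$S\setminus C\subseteq F\cup R_0\cup X.\tag{8}$$

Charge each edge of $I'$ that meets $X$ to its first deleted endpoint. This gives $\sum_{v\in X}\deg_{I'}v\le2\eta\operatorname{vol}(X)$. On the other hand, each $v\in X\setminus Z$ has $\deg_{I'}v\ge4k_v-\deg_I(v,R_0)$. Comparing the two bounds,
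$$2\eta\operatorname{vol}(X)\le4\eta\operatorname{vol}(Z)+\operatorname{vol}(R_0).$$

Let $X'$ be the set of unsampled users that are eligible but not weak. Each $u\in X'$ has at least $8k_u$ $A$-neighbors in $S\setminus C$. If $u\notin Z$, then by (8) at least $4k_u$ of them lie in $R_0\cup X$. Hence
$$4\eta\operatorname{vol}(X'\setminus Z)\le\operatorname{vol}(R_0\cup X).$$

Put $R=R_0\cup X\cup X'$. By Lemma 1 and Step 1, $\operatorname{vol}(R)$ is negligible. By (8), every user that occurs in a candidate is weak or belongs to $R$.

*3) Discarding exceptional users.* Every misidentified user lies in $F\cup R$. Discard the users of $R$. Also discard each $v\in F$ with one of the following properties.

- (a) $\deg_A(v,S)>\tau\deg_Av$.
- (b) In $A\cup B$, the user $v$ is adjacent to $R$, or to a neighbor $x$ of $R$ with $\deg_Ax+\deg_Bx\le4D$.
- (c) Some $G$-neighbor $x$ of $v$ has either $d_x\le D$ and $\deg_Gx>2D$, or $d_x>8D/s$ and $\deg_Ax\le4D$.
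- (d) Another weak user is adjacent to $v$ in $G$, or shares with $v$ a $G$-neighbor $x$ with $d_x\le8D/s$.

Each case discards negligibly many users. For (a), use Lemma 2(ii) and (3). Case (b) covers at most $(1+4D)\operatorname{vol}(R)$ users.

For (c), condition on the state of $vx$. The event about $x$ is then independent of $\{v\in F\}$, and has probability $e^{-\Omega(D)}$ by Chernoff's bounds. Sum over $x$ with weights $p_{vx}$, and apply Lemma 2(i) and (3).

For (d), the probabilities of the possible connecting paths from $v$ sum to at most $d_v(1+8D/s)$. Apply Lemma 2(iii) and (3).

*4) The remaining users.* Let $v\in F\setminus C$ be a user that was not discarded. Since $v\notin R_0$, it is in neither the domain nor the image of $\sigma$. By (b), every neighbor of $v$ in $A\cup B$ that lies in the domain or image of $\sigma$ belongs to $C$. Then (a) shows that $v$ is eligible.

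A candidate $(v,w)$ or $(w,v)$ with $w\ne v$ must therefore arise from an anchor $x\in C$. By (c), $d_x\le8D/s$. The user $w$ is weak or in $R$, which contradicts (d) or (b). So there is no such candidate.

Suppose that $v$ has a common edge $vx$ with $d_x\le D$. Then $x\in C$ by (8), (b) and (d), and $x$ is an anchor by (c). Thus $(v,v)$ is a candidate, and line 4 accepts it.

It follows that every misidentified user that was not discarded has no common edge to $\{x:d_x\le D\}$. The expected number of sampled users with that property is
$$t\sum_v\prod_{x:\,d_x\le D}(1-s^2tp_{vx})\le t\sum_ve^{-(1-o(1/d))c_v}\le(1+o(1))\Sigma,$$
by (5) and (2). □

**Remark.** Under the hypotheses of Theorem 1, all users are identified with high probability as soon as $\Sigma\to0$. Lines 2–4 take polynomial time, but line 1 is an exhaustive search.

### C. Converse Conditions

**Theorem 2.** *Assume (1). For large $n$, the following bounds hold for every estimator, even one that knows $\mathbf p$.*

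*(i) For every $U\subseteq V$,*
$$\mathbb E\operatorname{err}\ge t\sum_{u\in U}\prod_x(1-s^2tp_{ux})-\exp\Big(\sum_x\max_{u\in U}p_{ux}\Big).$$

*(ii) If all $p_{uv}$ equal $d/(n-1)$ and $ne^{-s^2td}\to\infty$, then $\mathbb E\operatorname{err}\ge(1-o(1))nte^{-s^2td}$ and $\mathbb P(\operatorname{err}=0)\to0$.*

*(iii) If $d^2p^{-1}\log(1/p)=o(\log n)$, there is a matrix $\mathbf p$, with entries at most $p$ and all $d_u=d$, for which $\mathbb E\operatorname{err}\ge(1-o(1))nt$.*

*Proof.* For a rooted graph $T$, let $f(u\mid A,T)$ be the probability that the estimator maps the root to $u$, when it is given $A$ and a uniformly labeled copy of $T$ with the root unmarked. This depends only on the isomorphism class of $T$, and
$$\sum_uf(u\mid A,T)=1.\tag{9}$$
Given $(A,S,B)$, a user $u\in S$ is identified with probability $f(u\mid A,(B,u))$.

*1) General edge probabilities.* The first term in (i) is the expected number of users of $U\cap S$ with no common edge. For such a user $u$, write $B=B_0+uN$, where $N$ is its $B$-neighborhood and $u$ is isolated in $B_0$. With $q_x=\max_{u\in U}p_{ux}$ and $p\le1/2$,
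$$\mathbb P(A,S,B)=\mathbb P(A,S,B_0)\prod_{x\in N}\frac{p_{ux}s(1-s)}{1-p_{ux}(2s-s^2)}\le\mathbb P(A,S,B_0)\prod_{x\in N}q_x.$$
Fix $(A,S,B_0,N)$. The rooted graphs $(B_0+uN,u)$, for $u\notin N$ isolated in $B_0$, are all isomorphic. By (9), their success probabilities sum to at most one. Summing over $N$ and $(A,S,B_0)$, at most $\prod_x(1+q_x)$ of these users are identified in expectation. This proves (i).

*2) Equal edge probabilities.* Put $p_0=d/(n-1)$ and
$$p_1=\frac{p_0s^2(1-p_0)}{1-2p_0s+p_0s^2}\le p_0s^2,\qquad r=\frac{p_0s(1-s)}{1-p_0s}.$$
Generate the pairs inside $S$ as follows. With probability $p_1$, put a pair into an auxiliary graph $J$ and into both networks. Otherwise put it into $A$ and into $B$ independently, each with probability $r$. This gives the correct law, because $(1-p_1)(1-r)=1-p_0s$ and $(1-p_1)r(1-r)=p_0s(1-s)$.

Let $Y$ be the set of isolated nodes of $J$. Given $(A,S,J)$, the law of $B$ is invariant under permutations of $Y$. By (9), at most one user of $Y$ is identified in conditional expectation. Since $d=O(\log n)$,
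$$\mathbb E|Y|=nt(1-tp_1)^{n-1}\ge(1-o(1))nte^{-s^2td}\to\infty,$$
which gives the first claim of (ii).

For $u\ne v$ we also have $\mathbb P(u,v\in Y)=(1+o(1))\mathbb P(u\in Y)^2$. So $|Y|\to\infty$ in probability by Chebyshev's inequality. When $Y$ is nonempty, the conditional probability of identifying all of it is at most $1/|Y|$. This gives the second claim.

*3) Small communities.* Let $k=\lceil d/p\rceil+1=o(\log n)$. Split $V$ into $M$ blocks of size $k$ and one block of size in $[k,2k)$. Use probability $d/(k'-1)$ inside a block of size $k'$, and zero between blocks.

Order each of the first $M$ blocks, and call the restriction of $(S,B)$ to it its *record*. The records are independent and identically distributed, with entropy
$$O\big(k+k^2p\log(1/p)\big)=o(\log M).$$
By Markov's inequality, the records of probability below $M^{-1/2}$ have total probability $o(1)$. So the expected number of distinct records that occur is at most $\sqrt M+o(M)$.

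Users in the same position of blocks with the same record give isomorphic rooted graphs. By (9), at most one of them is identified in expectation. The expected number of identified users is thus at most $k\cdot o(M)+2k=o(n)$. □

**Corollary 1.** *Fix $K\ge1$. Let $d\to\infty$, $ne^{-s^2td}\to\infty$ and $d/(n-1)\le p\to0$. Let $\mathcal P$ be the class of matrices with entries at most $p$ and $d\le d_u\le Kd$ for all $u$. Then*
$$\inf_{\hat\pi}\sup_{\mathbf p\in\mathcal P}\mathbb E\operatorname{err}(\hat\pi)=\begin{cases}(1+o(1))\,nte^{-s^2td},&\text{if }d^2p^{-1}\log(1/p)=\omega(\log n),\\(1-o(1))\,nt,&\text{if }d^2p^{-1}\log(1/p)=o(\log n).\end{cases}$$

*Proof.* In the first case, Theorem 1 with $\Delta=Kd$ applies to every sequence of matrices in $\mathcal P$ with the same estimator, and $\Sigma\le nte^{-s^2td}$. Theorem 2(ii) gives the lower bound. The second case follows from Theorem 2(iii) and $\mathbb E|S|=nt$. □

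**Corollary 2.** ***(Scale-free networks)*** *Fix $\lambda>2$, and let $w\to\infty$ with $w=o(\log n)$. Put $w_u=\min\{w(n/u)^{1/(\lambda-1)},n^{1/3}\}$ and $p_{uv}=w_uw_v/\sum_xw_x$. Then the least expected number of errors is $(1+o(1))\Sigma$, even for an adversary who knows $\mathbf p$.*

*Proof.* Here $\sum_xw_x=\Theta(nw)$, so (1) holds with $d=w/2$, $\Delta=n^{1/3}$ and $p=n^{-1/3}$. Users with $w_x>D$ carry a fraction $O((w/D)^{\lambda-2})$ of the total weight. Hence (C2) holds with $D=e^{\sqrt w}$.

For the lower bound, apply Theorem 2(i) to $U=\{u:w_u\le Lw\}$ with $L$ a large constant. By (2), the users outside $U$ contribute $o(\Sigma)$ to $\Sigma$. Since $pw\to0$, the first term of the bound is $(1-o(1))\Sigma=n^{1-o(1)}$. The second is at most $e^{Lw}=n^{o(1)}$. □

### D. Condition for Correct Matching by CAD With $l\ge1$

We first show that Theorem 2 of [2] fails for $l\ge2$. Take $s<1$ and an Erdős–Rényi network of mean degree $\Theta((\log n)^{1/l})$, with any leading constant. A second moment computation shows that the number of components of $G$ consisting of a single edge tends to infinity in probability.

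With high probability, one such edge inside $S$ is kept only in $A$, and another only in $B$. Exchanging the two creates one agreeing pair and destroys none. So $\pi_0$ is not a minimizer. The following statement takes the place of that theorem.

**Theorem 3.** *Fix $l\ge1$ and put $\theta=pd^{l-1}$. Assume (1), $\Delta=O(d)$, $\theta\to0$ and $d\log(1/\theta)=\omega(\log n)$. Then*
$$\mathbb E\max\{\operatorname{err}(\pi):\pi\text{ minimizes }\Gamma^{(l)}_\pi\}\le e^{o(d)}\Sigma.$$
*In particular, if $s^2td\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$, then $\pi_0$ is the unique minimizer with high probability.*

*Proof.* Let $\zeta\to0$ so slowly that $\zeta^2d\to\infty$ and $\zeta^2d\log(1/\theta)=\omega(d+\log n)$. Let $\Xi$ count the paths of $G$, of length between $1$ and $l$, that contain an overfull user. By (4), $\mathbb E\Xi\le O(n\Delta^l)e^{-(8\Delta-2)}$, so $\Xi$ is negligible. We bound the agreements that a wrong matching gains, and then those that it loses.

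*1) Agreements of a wrong matching.* Condition on $S$. Fix an injection $\pi$ whose set $W$ of misidentified users has size $m\ge1$.

For each agreeing pair $\{v,w\}$ with $v\in W$, choose a shortest $B$-path $P$ from $v$ to $w$ and a shortest $A$-path $P'$ from $\pi v$ to $\pi w$. Either path determines the pair. Drop the at most $2\Xi$ pairs for which one of the paths contains an overfull user. Also drop those for which $P$ and $P'$ have the same edges. This forces $w=\pi v$, so it affects at most $m$ pairs.

For a remaining pair the two paths have equal length, so $P'$ has an edge outside $P$. Hence $P'$ contains a nontrivial subpath $P''$, edge-disjoint from $P$, with both ends in $V(P)\cup\{\pi v,\pi w\}$. Choose one, and call $(P,P'')$ the *witness* of the pair.

Summing over all possible $P$ and $P''$, the expected number of configurations of this form in $G$ is
$$\mu\le m\cdot O(\Delta^l)\cdot O(p\Delta^{l-1})=O(\theta d^lm).$$
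An edge lies on $O(d^{l-1})$ paths of length at most $l$ that avoid overfull users. So each witness shares an edge with the witnesses of at most $\kappa d^{l-1}$ remaining pairs, for a constant $\kappa$.

Suppose that at least $\zeta^2d^lm/2$ pairs remain, and let $j=\lceil\zeta^2dm/(4\kappa)\rceil$. Choosing witnesses one at a time yields at least $(\zeta^2d^lm/4)^j$ ordered $j$-tuples of edge-disjoint witnesses. The expected number of such tuples is at most $\mu^j$. By Markov's inequality, this event has probability at most
$$\big(O(\theta)/\zeta^2\big)^j\le\theta^{j/2}=e^{-m\,\omega(d+\log n)}.$$

There are at most $n^{2m}$ injections with $m$ errors. So, with probability $1-e^{-\omega(d+\log n)}$, every injection has at most
$$\zeta^2d^lm+2\Xi\tag{10}$$
agreeing pairs that meet its set $W$.

*2) Agreements of the correct matching.* By Hoeffding's inequality, $\sum_{x\in S}p_{ux}\ge(t-\zeta)d_u$ for all $u$, except with probability $ne^{-2\zeta^2d/p}=e^{-\omega(d+\log n)}$. Condition on such an $S$, and fix $v\in S$. The exponential Markov inequality with parameter $\zeta^{-1/2}$ gives
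$$\mathbb P(\deg_Iv<\zeta d)\le e^{-(1-o(1))c_v}.$$
Outside this event, let $L_0=\{v\}$ and let $L_1$ consist of $\lceil\zeta d\rceil$ $I$-neighbors of $v$.

Suppose that $L_0,\dots,L_i$ have been found, with $1\le i<l$ and $|L_i|=\Theta(\zeta d^i)$. Expose the pairs from $L_i$ to $S\setminus(L_0\cup\dots\cup L_i)$. Since $p|L_i|=o(1)$, each $x$ in the latter set has an $I$-neighbor in $L_i$, independently, with probability at least $\frac{s^2}2\sum_{y\in L_i}p_{yx}$. These probabilities sum to at least $s^2td|L_i|/3$. Except with probability $e^{-\Omega(\zeta d^2)}$, we can therefore take $\lceil s^2td|L_i|/6\rceil$ such users as $L_{i+1}$.

We reach $|L_l|\ge2\gamma\zeta d^l$ for a constant $\gamma>0$. If $v$ is not an end of a path counted by $\Xi$, only $O(d^{l-1})$ users are within $G$-distance $l-1$ of it. All other members of $L_l$ are at distance exactly $l$ from $v$ in both $A$ and $B$.

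Let $b$ count the sampled users that lie in fewer than $\gamma\zeta d^l$ agreeing pairs under $\pi_0$. The above, with (2) and (3), gives $\mathbb Eb\le e^{o(d)}\Sigma$.

*3) Comparison.* Pairs that avoid $W$ contribute equally to $\pi$ and $\pi_0$. If $\pi$ is a minimizer and (10) holds, then
$$\tfrac12\gamma\zeta d^l(m-b)\le\zeta^2d^lm+2\Xi.$$
Thus $m\le2b+\Xi$ for large $n$. The failure of (10) contributes at most $ne^{-\omega(d)}$ to the expectation, which proves the bound. The last assertion follows from $\Sigma\le ne^{-s^2td}$. □

**Remark.** For comparable expected degrees, the hypotheses of [2] imply those of Theorem 3. Indeed, $p=o(n^{1/l-1})$ and $d\le np$ give $\theta\to0$, which is enough when $d=\Omega(\log n)$. When $d=O(\log n)$ and $l\ge2$, they give $\theta\le n^{-1/2+o(1)}$.

Now take Erdős–Rényi networks with $d\to\infty$ and $d=o(n^{1/l})$. Theorems 2(ii) and 3 show that the threshold for $\pi_0$ to be the unique minimizer is $s^2td=(1+o(1))\log n$, whatever the fixed level $l$.

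## V. Conclusion

For comparable diverging degrees below the exact recovery threshold, and edge probabilities at most $p=o(1)$ with $d^2p^{-1}\log(1/p)=\omega(\log n)$, the minimax number of misidentified users is $(1+o(1))nte^{-s^2td}$. Multi-hop relations do not lower the threshold for identifying everyone in an Erdős–Rényi network. They do let the adversary identify almost every user who has a common edge.

We have not determined the risk when $d^2p^{-1}\log(1/p)$ is of order $\log n$, and we do not know whether the same guarantees can be reached in polynomial time.

## Appendix A: Proof of Lemma 1

By (4), $\mathbb P(\deg_Gv=j)\le e^{-j}$ for $j>8\Delta$. So the overfull users have expected total volume at most $n\sum_{j>8\Delta}3je^{-j}\le ne^{-7\Delta}$. Every other user has volume at most $17\Delta$. It therefore suffices to show that the remaining part of $R_0$ has expected size $ne^{-\omega(d+\log\Delta)}$.

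Let $\sigma$ be admissible, and consider the graph of preserved edges on its wrongly matched nodes. Let $Q$ be a component of this graph, of size $m$, and let $\phi=\sigma|_Q$. We call $(Q,\phi)$ a *cluster*. We must count the users that lie in $Q\cup\phi(Q)$ for some cluster.

Every preserved edge leaving $Q$ ends at a fixed point of $\sigma$, which lies outside $Q\cup\phi(Q)$. Extend $\phi$ by the identity outside $Q\cup\phi(Q)$, and let $\mathcal E$ be the set of pairs in its domain that meet $Q$. Admissibility gives
$$|\{e\in\mathcal E:e\in B,\ \phi(e)\in A\}|\ge\tfrac\eta2\,(dm+|\mathcal E\cap B|).\tag{11}$$

*1) The probability of (11).* Fix $Q$, an injection $\phi$ on $Q$ without fixed points, and a set $\mathcal F$ of at most $2m$ pairs. Condition on $S$ and on the states of the pairs in $\mathcal F$.

Remove from $\mathcal E$ the at most $5m$ pairs with $\phi(e)=e$, $e\in\mathcal F$ or $\phi(e)\in\mathcal F$. The graph joining each $e$ to $\phi(e)$ has maximum degree two. So the remaining pairs split into three classes $\mathcal E_i$ with $\mathcal E_i\cap\phi(\mathcal E_i)=\emptyset$.

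Let $n_i=|\mathcal E_i\cap B|$. If (11) holds and $\eta d\ge40$, some class contributes at least $\frac\eta8(dm+n_i)$ to its left side. Given the states of the pairs in $\mathcal E_i$, this contribution is dominated by $\mathrm{Bin}(n_i,p)$. By (4) and (6), the conditional probability of (11) is at most
$$3(8ep/\eta)^{\eta dm/8}\le p^{\eta dm/10}.\tag{12}$$

*2) Large clusters.* The preserved edges contain a spanning tree of $Q$, of maximum degree at most $8\Delta$. The cluster is determined by this tree, viewed as one of at most $4^m$ rooted plane trees, together with its two embeddings in $G$. Let $\mathcal F$ be the union of the two embedded edge sets.

Fix both roots, and sum $\prod_{e\in\mathcal F}p_e$ over the embeddings. Each step of the first embedding contributes at most $\Delta$. A step of the second either reuses an edge of the first, in at most $8\Delta$ ways, or uses a new pair, with total weight at most $\Delta$.

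By (12), the expected number of clusters of size $m$ is at most $n^2\rho^m$, where
$$\rho=36\Delta^2p^{\eta d/10}\le p^{\eta d/20}=e^{-\omega(d+\log\Delta)}.$$
Here we used (6), together with $\Delta\le n$ under (C2). For $m\ge m_0$, (6) also gives $n^2\rho^m\le\rho^{m/2}$. So these clusters cover at most $\sum_m2m\rho^{m/2}=e^{-\omega(d+\log\Delta)}$ users in expectation. This finishes the proof under (C2), where $m_0=1$.

*3) Small clusters under (C1).* Suppose first that a preserved edge joins $v\in Q$ to a fixed point $x$. Root the tree at $v$, and add the two new pairs $vx$ and $x\phi(v)$ to $\mathcal F$. The sum over $v$, $x$ and $\phi(v)$ now contributes $n\Delta^2$ in place of $n^2$. The tree has only $m-1$ edges, so the expected number of such clusters is at most $n\rho^m$. They cover $ne^{-\omega(d)}$ users in expectation.

Otherwise, each of $Q$ and $\phi(Q)$ induces a connected subgraph of $G$ of minimum degree at least $\eta d$. Such a set has $m>\eta d$, and has at least $\eta dm/4$ edges outside any spanning tree. For $m<m_0=\eta^2d/p$, inequality (4) bounds the expected number of such sets by
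$$n(4\Delta)^m\Big(\frac{2emp}{\eta d}\Big)^{\eta dm/4}\le n(4\Delta)^m(2e\eta)^{\eta dm/4}\le ne^{-\eta dm}.$$
They cover at most $n\sum_{m>\eta d}me^{-\eta dm}=ne^{-\omega(d)}$ users in expectation. Since $\log\Delta=o(d)$, the lemma follows. □

## Appendix B: Proof of Lemma 2

Condition on $v\in S$, and let $\beta=\eta^{-1/2}$. Then
$$\mathbf 1\{v\in F\}\le e^{\beta(8k_v-\deg_Iv)}=e^{8\sqrt\eta\,d}\prod_xM_{vx},\qquad M_{vx}=e^{8\sqrt\eta(A_{vx}+B_{vx})-\beta I_{vx}}.$$
The factors are independent and bounded by a constant. Each equals one unless $vx\in G$, and has mean $1-(s^2t-o(1))p_{vx}$. This proves (i).

The event in (ii) is empty if $t=1$. If $t<1$, multiply the bound above by $\exp(a(\deg_A(v,S)-\tau\deg_Av))$ for a constant $a>0$. The factor of $x$ then has mean $1+p_{vx}(-s^2t+g_1(a)+o(1))$, where
$$g_1(a)=s(1-s)t\,(e^{a(1-\tau)}-1)+s(1-t)(e^{-a\tau}-1).$$
By (7), $g_1'(0)=s[t(1-s)-\tau(1-st)]<0$. So $g_1(a)<0$ for a small $a$, which proves (ii).

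For (iii), condition also on whether $w\in S$. If $w\in S$, use the product of (i) for $w$. If $w\notin S$, then $t<1$ and
$$\mathbf 1\{w\text{ is weak}\}\le\exp\big(a(8k_w+\tau\deg_Aw-\deg_A(w,S))\big).$$
The right side is $e^{o(d)}$ times a product of bounded factors $M_{wx}$, with means $1+p_{wx}(g_2(a)+o(1))$, where
$$g_2(a)=st(e^{-a(1-\tau)}-1)+s(1-t)(e^{a\tau}-1),\qquad g_2'(0)=s(\tau-t)<0.$$
Taking $a$ small, we have $\mathbb EM_{wx}\le1-\Omega(p_{wx})$ in both cases.

The products $M_{vx}M_{wx}$ are independent over $x\notin\{v,w\}$, and
$$\mathbb E[M_{vx}M_{wx}]=1+(\mathbb EM_{vx}-1)+(\mathbb EM_{wx}-1)+O(p_{vx}p_{wx}).$$
Since $\sum_xp_{vx}p_{wx}\le pd_v=o(c_v)$, multiplying over $x$ proves (iii).

Finally, the pair $vw$ and any bounded number of conditioned pairs affect only a bounded number of factors. Replacing these by their constant upper bound changes each estimate by a constant factor, which is absorbed in the exponent. □
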